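# A short proof of the smoothing bound for two-stage stochastic linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short, self-contained proof of Ahmed's [1] $O(\frac1\epsilon)$ iteration bound for Nesterov's smoothing method on two-stage stochastic linear programs with fixed, complete recourse and square-integrable data. The algorithm and the generality of the distribution are unchanged. One constant in [1] needs a correction, and an example shows that the correction cannot be avoided.

## 1 Introduction

We study the stochastic program

$$\min\Big\{f(x)=c^\top x+\mathbb E[Q(x,\boldsymbol\xi)]:\ x\in X\Big\}, \tag{1}$$

whose recourse function we write in dual form as

$$Q(x,\xi)=\max\Big\{\pi^\top(h+Tx):\ \pi\in\Pi(q)\Big\},\qquad \Pi(q)=\{\pi\in\mathbb R^{m_2}:\ W^\top\pi\le q\}. \tag{2}$$

The assumptions are those of [1], and they hold throughout. The set $X\subset\mathbb R^{n_1}$ is non-empty, compact and convex. The matrix $W$ is fixed and has complete recourse: $\{Wy:y\ge0\}=\mathbb R^{m_2}$. The random vector $\boldsymbol\xi=(\boldsymbol q,\boldsymbol h,\boldsymbol T)$ satisfies $\mathbb E\|\boldsymbol\xi\|^2<\infty$, and $\Pi(q)\neq\emptyset$ on its support $\Xi$. By linear programming duality, (2) then equals $\min\{q^\top y:Wy=h+Tx,\ y\ge0\}$. Vector norms are Euclidean and matrix norms are spectral. The algorithm evaluates expectations exactly.

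Ahmed [1] applied the scheme of Nesterov [6] to a smoothing of (1) due to Chen [2], and obtained an $\epsilon$-optimal solution in $O(\frac1\epsilon)$ iterations. For finitely many scenarios, other methods with this rate were given by Lan [5] and by Zhang, Ahmed and Lan [9]. Wang and Zhang [8] treat expectations of max-type functions with a fixed dual set. Like [1], they use Nesterov's differentiability theorem and then exchange gradient and expectation.

The proof in [1] has six ingredients: Nesterov's differentiability theorem, Lipschitz continuity of the expected recourse, differentiation under the expectation, Hoffman's lemma [4], a lemma on Minkowski sums, and Nesterov's convergence theorem. We replace the first three by completing one square in each scenario. This directly gives the inequality that the scheme needs, and an inequality can simply be integrated. We replace the next two by weak duality for $2m_2$ right-hand sides. The last is proved in full by a four-line induction. Lipschitz continuity of the gradient is never needed.

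The simplification lies in this arrangement, and the individual devices are known. The induction is Nesterov's [6], in a compact form close to that of Tseng [7]. Working only with an affine minorant and a quadratic majorant is the viewpoint of Devolder, Glineur and Nesterov [3]. The completed square is the standard reason why a strongly convex function has a smooth conjugate, and a similar scenario-wise estimate is used for a different algorithm in [9]. Lemma 1 is the textbook argument that complete recourse bounds the dual solutions.

One point of the statement must be repaired. In [1] the smoothing error is bounded by $\mu\Gamma\mathbb E\|\boldsymbol q\|$, where $\mu$ is the smoothing parameter and $\Gamma$ is said to depend on $W$. If $\Gamma$ depends on $W$ alone, the resulting iteration bound is false, as we show at the end of Section 3. We prove that bound, with its formulas unchanged, for every $\Gamma$ for which the error estimate is valid. We also give such a $\Gamma$ explicitly, in terms of $W$ and the first two moments of $\|\boldsymbol q\|$.

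## 2 Nesterov's framework

We use one elementary fact, once here and once in Section 3. Let $\phi(z)$ be $\frac\lambda2\|z\|^2$ plus an affine function, with $\lambda>0$, and let $\bar z$ minimize $\phi$ over a convex set $C$. Then

$$\phi(z)\ge\phi(\bar z)+\frac\lambda2\|z-\bar z\|^2\quad\forall\,z\in C. \tag{3}$$

Indeed, the two sides differ by $\nabla\phi(\bar z)^\top(z-\bar z)$, which is non-negative by optimality.

Let $L>0$, and suppose that $F:\mathbb R^{n_1}\to\mathbb R$ and $g:\mathbb R^{n_1}\to\mathbb R^{n_1}$ satisfy

$$0\le F(u)-F(x)-g(x)^\top(u-x)\le\frac L2\|u-x\|^2\quad\forall\,x,u. \tag{4}$$

By the definition of the derivative, (4) implies $g=\nabla F$. The method of [6], as used in [1], is the following.

**Smooth minimization scheme.**

0. Start from $x_0\in X$ with $k=0$.
1. Form the affine function $\ell_k(u)=F(x_k)+\nabla F(x_k)^\top(u-x_k)$.
2. Let $u_k$ minimize $\ell_k(u)+\frac L2\|u-x_k\|^2$ over $X$.
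3. Let $v_k$ minimize $\Psi_k(v)=\frac L2\|v-x_0\|^2+\sum_{i=0}^k\frac{i+1}2\ell_i(v)$ over $X$.
4. Put $x_{k+1}=\frac{k+1}{k+3}u_k+\frac2{k+3}v_k$, increase $k$ by one, and return to step 1.

**Theorem 2.1** [6] *If (4) holds, then for all $k\ge0$ and $v\in X$,*

$$F(u_k)-F(v)\le\frac{2L\|v-x_0\|^2}{(k+1)(k+2)}.$$

**Proof:** Let $A_k=\frac{(k+1)(k+2)}4$, the sum of the weights in step 3. Put $u_{-1}=v_{-1}=x_0$ and $\Psi_{-1}(v)=\frac L2\|v-x_0\|^2$, so that $v_{-1}$ minimizes $\Psi_{-1}$. We show by induction that

$$A_kF(u_k)\le\Psi_k(v)\quad\forall\,v\in X. \tag{5}$$

This is clear for $k=-1$, since $A_{-1}=0$. For $k\ge0$, let $t=\frac2{k+2}$. Then

$$x_k=(1-t)u_{k-1}+tv_{k-1},\qquad A_k(1-t)=A_{k-1},\qquad A_kt=\tfrac{k+1}2,\qquad A_kt^2\le1.$$

Given $v\in X$, the point $w=(1-t)u_{k-1}+tv$ lies in $X$, and $w-x_k=t(v-v_{k-1})$. Hence

$$\begin{aligned}
A_kF(u_k)&\le A_k\Big[\ell_k(w)+\tfrac L2\|w-x_k\|^2\Big]\\
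&\le A_{k-1}\ell_k(u_{k-1})+\tfrac L2\|v-v_{k-1}\|^2+\tfrac{k+1}2\ell_k(v)\\
&\le\Psi_{k-1}(v_{k-1})+\tfrac L2\|v-v_{k-1}\|^2+\tfrac{k+1}2\ell_k(v)\\
&\le\Psi_{k-1}(v)+\tfrac{k+1}2\ell_k(v)=\Psi_k(v).
\end{aligned}$$

The first line uses the upper bound in (4) and step 2. The second uses that $\ell_k$ is affine. The third uses $\ell_k\le F$ and the induction hypothesis, and the fourth is (3). This proves (5). Since every $\ell_i\le F$, we also have $\Psi_k(v)\le A_kF(v)+\frac L2\|v-x_0\|^2$. Combine this with (5) and divide by $A_k$. □

## 3 Smooth minimization of the two-stage problem

For $\mu>0$, the smoothed objective of [1, 2] is $f_\mu(x)=c^\top x+\mathbb E[Q_\mu(x,\boldsymbol\xi)]$, where

$$Q_\mu(x,\xi)=\max\Big\{\pi^\top(h+Tx)-\frac\mu2\|\pi\|^2:\ \pi\in\Pi(q)\Big\}. \tag{6}$$

We denote the unique maximizer by $\pi(x,\xi)$, and write $Q_0=Q$.

**Lemma 1** *There is a constant $\gamma>0$, depending only on $W$, such that $\|\pi\|\le\gamma\|q\|$ for all $q$ and all $\pi\in\Pi(q)$.*

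**Proof:** By complete recourse, choose $y_i^\pm\ge0$ with $Wy_i^\pm=\pm e_i$, where $e_i$ is the $i$-th unit vector. Then $\pm\pi_i=(W^\top\pi)^\top y_i^\pm\le q^\top y_i^\pm\le\|q\|\,\|y_i^\pm\|$. Take $\gamma^2=\sum_i\max\{\|y_i^+\|^2,\|y_i^-\|^2\}$. □

**Theorem 3.1** *For every $\mu>0$, the functions $f$ and $f_\mu$ are finite on $\mathbb R^{n_1}$, and*

*(i) $f_\mu\le f\le f_\mu+\frac\mu2\gamma^2\,\mathbb E\|\boldsymbol q\|^2$;*

*(ii) $F=f_\mu$ satisfies (4) with $g(x)=c+\mathbb E[\boldsymbol T^\top\pi(x,\boldsymbol\xi)]$ and $L=\mathbb E\|\boldsymbol T\|^2/\mu$.*

**Proof:** Fix $\xi\in\Xi$. By Lemma 1, the term subtracted in (6) lies between $0$ and $\frac\mu2\gamma^2\|q\|^2$, so

$$Q_\mu(x,\xi)\le Q(x,\xi)\le Q_\mu(x,\xi)+\frac\mu2\gamma^2\|q\|^2. \tag{7}$$

Next fix $x$ and $u$, and write $p=\pi(x,\xi)$ and $d=T(u-x)$. Apply (3) to the negative of the objective in (6), and then complete the square. For every $\pi\in\Pi(q)$ this gives

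$$\begin{aligned}
\pi^\top(h+Tu)-\frac\mu2\|\pi\|^2&\le Q_\mu(x,\xi)-\frac\mu2\|\pi-p\|^2+\pi^\top d\\
&\le Q_\mu(x,\xi)+p^\top d+\frac{\|d\|^2}{2\mu}.
\end{aligned}$$

At $\pi=p$ the left side equals $Q_\mu(x,\xi)+p^\top d$. Maximizing over $\pi$ therefore yields

$$0\le Q_\mu(u,\xi)-Q_\mu(x,\xi)-(T^\top p)^\top(u-x)\le\frac{\|T\|^2}{2\mu}\|u-x\|^2. \tag{8}$$

Claims (i) and (ii) are the expectations of (7) and (8).

It remains to check that these expectations exist. For $\mu\ge0$ and real $r$, the set $\{\xi\in\Xi:Q_\mu(x,\xi)\ge r\}$ is closed, because along a convergent sequence in it Lemma 1 provides a convergent subsequence of maximizers. So $Q_\mu(x,\cdot)$ is measurable. So is $T^\top p$, whose coordinates are limits of difference quotients of $Q_\mu$ by (8). By Lemma 1, for fixed $x$ and $\mu$, all these functions are bounded in norm by a constant times $\|\xi\|^2$, and hence are integrable. □

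Since $f$ is finite and convex, it is continuous, and (1) has an optimal solution $x^*$. Let $D_1$ and $D_2$ be any constants such that

$$\tfrac12\|x-x_0\|^2\le D_1\quad\text{and}\quad f(x)\le f_\mu(x)+\mu D_2\qquad\forall\,x\in X,\ \mu>0. \tag{9}$$

By Theorem 3.1(i), $D_2=\frac12\gamma^2\mathbb E\|\boldsymbol q\|^2$ is always a valid choice. As is implicit in [1], we suppose that $D_1$, $D_2$ and $\mathbb E\|\boldsymbol T\|^2$ are positive, so that the parameter $\mu$ below is positive and finite.

**Theorem 3.2** *Let $D_1,D_2>0$ satisfy (9), and let $\mathbb E\|\boldsymbol T\|^2>0$. For $\epsilon>0$, take an integer $N$ and a parameter $\mu$ with*

$$N\ge\frac8\epsilon\sqrt{\mathbb E\|\boldsymbol T\|^2D_1D_2},\qquad\mu=\frac1N\sqrt{\frac{2\,\mathbb E\|\boldsymbol T\|^2D_1}{D_2}}. \tag{10}$$

*Run the smooth minimization scheme on $F=f_\mu$ with $L=\mathbb E\|\boldsymbol T\|^2/\mu$. Then $f(u_k)-f(x^*)\le\epsilon$ for every $k\ge N-1$, and in particular for $k=N$.*

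**Proof:** Theorem 3.1(ii) allows us to apply Theorem 2.1 with $v=x^*$. Using also (9), $f_\mu\le f$ and $(k+1)(k+2)\ge N^2$, we obtain

$$\begin{aligned}
f(u_k)-f(x^*)&\le f_\mu(u_k)-f_\mu(x^*)+\mu D_2\\
&\le\frac{4\,\mathbb E\|\boldsymbol T\|^2D_1}{\mu N^2}+\mu D_2
=\frac{3\sqrt2}N\sqrt{\mathbb E\|\boldsymbol T\|^2D_1D_2}.
\end{aligned}$$

This is at most $\epsilon$, because $3\sqrt2<8$. □

The main theorem of [1] (Theorem 3.3 there) is the case $D_2=\Gamma\mathbb E\|\boldsymbol q\|$, for any $\Gamma$ with which this $D_2$ satisfies (9). For $\mathbb E\|\boldsymbol q\|>0$, one such constant is

$$\Gamma=\frac{\gamma^2\,\mathbb E\|\boldsymbol q\|^2}{2\,\mathbb E\|\boldsymbol q\|}.$$

If $\|\boldsymbol q\|\le1$ almost surely, one may take $\Gamma=\gamma^2/2$, which depends only on $W$. In general the dependence on $\boldsymbol q$ cannot be removed. It is lost in the proof of [1, Theorem 3.2], where the maximum of $\|\pi\|^2$ over a ball of radius $\Gamma\|q\|$ is taken to be the radius rather than its square.

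**Example.** Let $W=(1,-1)$, and let $\Gamma>0$ be any constant. Put $\epsilon=32\Gamma$, choose $s>\epsilon$, and take the deterministic data

$$X=[0,1],\quad x_0=1,\quad c=-s,\quad q=(2s,2s),\quad h=0,\quad T=1.$$

Then $\Pi(q)=[-2s,2s]$ and $f(x)=sx$ on $X$. Use (10) with $D_1=\frac12$, $D_2=\Gamma\|q\|=2\sqrt2\,\Gamma s$ and the smallest permitted $N$. This gives

$$\frac1\mu=N\sqrt{D_2}\le\frac{8D_2}{\sqrt2\,\epsilon}+\sqrt{D_2}=\frac s2+\sqrt{2\sqrt2\,\Gamma s}\le s.$$

Hence $\pi(1,\xi)=1/\mu$ and $\nabla f_\mu(1)=1/\mu-s\le0$. Steps 2 and 3 therefore return the point $1$ at every iteration, and $f(u_k)-f(x^*)=s>\epsilon$ for all $k$. So no $\Gamma$ depending on $W$ alone makes the statement in [1] true.

The correction does not affect the main conclusion of [1]. With $D_2=\frac12\gamma^2\mathbb E\|\boldsymbol q\|^2$, the distribution enters (10) only through $\mathbb E\|\boldsymbol T\|^2$ and $\mathbb E\|\boldsymbol q\|^2$. For a finite distribution, an iteration solves (6) once per scenario, so for fixed values of these moments the total work is linear in the number of scenarios.
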